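\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Coexistence of mutually invading strategies under slow, strong edge-based environmental feedback on lattices of dimension two and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Negative environmental feedback favors whichever strategy has recently been rare, but it can also drive a strategy to extinction before the environment turns. Simulations by Betz, Fu, and Masuda suggest that both strategies persist on sparse networks when each edge carries its own environment. We prove a coexistence theorem for their stochastic model on the nearest-neighbor lattice $\Z^d$, $d\ge2$. We assume that each strategy satisfies a finite-size spreading criterion in the game that favors it, and that the feedback is sufficiently strong and sufficiently slow. Then both strategies persist locally forever from every initial state with infinitely many players of each type, there is a stationary distribution containing both, and the expected fixation time on a torus is exponential in the number of nodes. We verify the criterion for an open set of games at every positive selection intensity, and for the payoff matrices of Betz et al.\ on the square lattice under sufficiently strong selection. For suitable payoffs, the lattice supports coexistence although the mean-field approximation predicts bistability or the extinction of cooperators. The proof needs no monotonicity, moment closure, weak selection, or long-range limit.
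\end{abstract}

\textbf{keywords}: feedback-evolving games, networks, coexistence, interacting particle systems, fixation time, block construction

\section{Introduction}

Cooperators often improve the conditions under which they live, and improved conditions often reward defectors. Feedback-evolving games describe this loop by letting payoffs respond to past play \cite{Weitz,Tilman}. In a well-mixed population, the delayed response can produce oscillations that bring each strategy close to extinction, and demographic noise may then remove one of them \cite{Lin}. Whether negative feedback maintains diversity in a stochastic population is therefore a basic question about these games.

Simulations indicate that the answer depends on population structure \cite{Lin,Szolnoki,ChenZhangLi}. Betz, Fu, and Masuda \cite{Betz} recently studied a model in which every edge is either rich or depleted. Cooperation enriches an edge, and a rich edge favors defection. Defection depletes an edge, and a depleted edge favors cooperation. In their simulations, the complete graph showed bistability or large oscillations, some of which ended in absorption. The square lattice instead retained both strategies. They explained the difference with a pair approximation, which they found least accurate on the square lattice. Neither simulation nor closure can decide whether the coexistence is permanent.

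Existing rigorous results do not settle this question. Voter model perturbations describe fixed games under weak selection \cite{CDP,Durrett14,Chen}, and the analysis of edge-based game transitions in Ref.~\cite{Su} also assumes weak selection. Coexistence has been proved for several lattice games outside this limit \cite{Lanchier,Evilsizor,Foxall}, but their payoff matrices do not change. To our knowledge, the closest result is that of Durrett and Neuhauser \cite{DN}. They proved that a planar epidemic that is supercritical without regrowth of susceptibles has a nontrivial stationary distribution once regrowth is added. Their epidemic also exhausts its own habitat. In an imitation game, however, each strategy actively invades the other, and every contest depends on the surrounding strategies and edges. The dynamics is not monotone, and adding players of one type can harm that type by spoiling the edges that it will need later.

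Here, we prove coexistence in the model of Ref.~\cite{Betz} on $\Z^d$, $d\ge2$, when each strategy spreads in the game that favors it and the feedback is strong and slow enough (Theorem~\ref{thm:main}). The spreading hypothesis concerns the two games separately, without feedback, and we verify it under explicit payoff inequalities. The required feedback strength depends only on the dimension and on the spatial scales at which the two strategies spread. This uniformity lets us construct games for which the lattice supports coexistence although the mean-field approximation is bistable or loses its cooperators (Corollary~\ref{cor:MF}). The main new step is to show that a retreating strategy leaves behind isolated survivors that have no effect on the rest of the dynamics until the environment ahead of them has recovered.

\section{Model}\label{sec:model}

We consider the lattice $\Z^d$, or a cubic torus with $N$ nodes, with degree $k=2d$. Each node plays C or D. Each edge has a state $m\in\{0,1\}$, depleted or rich, and carries the game
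$A_m=\left(\begin{smallmatrix}R_m&S_m\\T_m&P_m\end{smallmatrix}\right)$.
The payoff $F_u$ of node $u$ is the average of its payoffs on its $k$ edges. The games of Ref.~\cite{Betz} satisfy
\begin{equation}\label{eq:games}
R_0>T_0,\quad S_0>P_0,\quad R_1<T_1,\quad S_1<P_1 .
\end{equation}
When an edge with $j$ defecting endpoints is updated, it switches from $0$ to $1$ with probability $p_j$ and from $1$ to $0$ with probability $q_j$. Throughout, we assume
\begin{equation}\label{eq:pq}
1>p_0>p_1>p_2>0,\qquad 0<q_0<q_1<q_2<1 .
\end{equation}

Let $\omega\in(0,1)$ be the fraction of environmental updates, $\lambda=\omega/(1-\omega)$, and $f(s)=1/(1+e^{-\beta s})$, where $\beta>0$ is the selection intensity. We construct the process from independent Poisson processes of labeled \emph{rings}.
\begin{itemize}
\item Each node $u$ has \emph{strategy rings} at rate $1$. A ring points to a uniformly chosen neighbor $v$ and carries a uniform variable $U\in(0,1)$. Node $u$ copies $v$ if $U<f(F_v-F_u)$.
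\item Each node has \emph{environment rings} at rate $\lambda$. A ring gives each incident edge an independent uniform \emph{mark}. The edge switches if its mark is below its current switching probability.
\end{itemize}
On a torus, the successive rings are the rounds of the model in Ref.~\cite{Betz}.

Payoffs are bounded, so all copying probabilities are at least some $\rho>0$. We call a strategy ring with $U<\rho$ a \emph{forced copy}. Let $W$ be a finite connected set of nodes and $u\in W$. Fix a spanning tree of $W$ rooted at $u$, and order its nodes so that parents precede children. A \emph{flood} of $W$ from $u$ occurs in a unit time interval if the strategy rings in $W$ consist exactly of one forced copy of each parent by each of its children, in this order. A flood spreads the strategy of $u$ over $W$. Its probability is
\[
\varphi(|W|)=e^{-|W|}\,\frac{(\rho/k)^{|W|-1}}{(|W|-1)!}>0 .
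\]

\section{Coexistence}

\subsection{Spreading in a fixed game}

For an integer $\ell\ge5$, partition the nodes into \emph{cells} $B_z=\ell z+\{0,\dots,\ell-1\}^d$, $z\in\Z^d$. Let $B_z^r$ be the union of the cells $B_{z'}$ with $\|z'-z\|_\infty\le r$. Let $E_z$ be the set of edges with an endpoint in $B_z^2$. We write $X$ for one strategy and $Y$ for the other. A cell is \emph{full} if all its nodes play $X$. Define the absolute constant $\eta>0$ by
\begin{equation}\label{eq:eta}
2^{41}\bigl(5\eta^{1/5}\bigr)^{1/147}=1/3 .
\end{equation}

\begin{definition}
Strategy $X$ \emph{spreads} in the game $A$ at scale $\ell$ if there are a time $t_0$ and an event $G$, determined by the strategy rings in $B_0^2\times(0,t_0]$, such that $\Prob(G)\ge1-\eta$ and the following holds. Whenever $B_0$ is full at time $0$, $G$ occurs, and all edges of $E_0$ carry $A$ throughout $[0,t_0]$, every cell in $B_0^1$ is full at some time in $[0,t_0]$.
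\end{definition}

Let $a_{XY}$ be the payoff of $X$ against $Y$ in $A$, and similarly for the other pairs. Set
\[
\Gamma_j=j\,a_{XX}+(k-j)\,a_{XY}-a_{YX}-(k-1)\max\{a_{YX},a_{YY}\},\qquad 0\le j\le k-1 .
\]
In the game $A$, an $X$ node with $j$ neighbors of its own type earns at least $\Gamma_j/k$ more than any adjacent $Y$ node. We prove the next proposition in Appendix~\ref{app}.

\begin{proposition}\label{prop:spread}
\textup{(a)} If $\beta\Gamma_j\ge\gamma>0$ for all $j$, then $X$ spreads in $A$ at a scale that depends only on $d$ and $\gamma$.

\textup{(b)} If $d=2$, $\Gamma_2\ge0$, and $\Gamma_3>0$, then $X$ spreads in $A$ for all sufficiently large $\beta$, at a scale independent of $\beta$.
\end{proposition}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $d\ge2$. Suppose that \textup{C} spreads in $A_0$ and \textup{D} spreads in $A_1$. There are $\delta>0$, depending only on $d$ and the two scales, and $\varepsilon_0>0$, depending also on $A_0$, $A_1$, and $\beta$, such that the following statements hold whenever
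\begin{equation}\label{eq:hyp}
q_0\le\delta p_0,\qquad p_2\le\delta q_2,\qquad \frac{\omega}{1-\omega}\max\{p_0,q_2\}\le\varepsilon_0 .
\end{equation}
\begin{enumerate}
\item[\textup{(a)}] There is $\kappa>0$ such that, for every initial configuration on $\Z^d$ with infinitely many nodes of each strategy and for every edge $e$,
\begin{gather*}
\lim_{r\to\infty}\liminf_{t\to\infty}\Prob\bigl(\text{both strategies are present in }[-r,r]^d\text{ at time }t\bigr)=1,\\
\liminf_{t\to\infty}\Prob(e\text{ is a \textup{CD} edge at time }t)\ge\kappa .
\end{gather*}
\item[\textup{(b)}] There is a translation-invariant stationary distribution under which both strategies are present almost surely.
\item[\textup{(c)}] There are $c,C>0$ such that, on every sufficiently large torus and from every configuration containing both strategies, the expected fixation time lies between $e^{cN}$ and $e^{CN}$.
\end{enumerate}
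\end{theorem}

The first two conditions in Eq.~\eqref{eq:hyp} say that the feedback is strong: edges that remain CC are mostly rich, and edges that remain DD are mostly depleted. The third says that it is slow. There is no lower bound on its speed.

The restriction $d\ge2$ is necessary. On $\Z$, no update increases the number of CD edges, so their density under a translation-invariant law is nonincreasing. If it stayed above some $\kappa>0$, a positive density of CD edges would always lie within distance $2/\kappa$ of another one. Forced copies would annihilate a fixed density of such pairs in each unit of time, which is impossible. Thus the density tends to zero for all parameter values.

\begin{corollary}\label{cor:Betz}
Let $d=2$ and take the payoff matrices of Ref.~\cite{Betz},
\[
A_0=\begin{pmatrix}5&1\\3&0\end{pmatrix},\qquad A_1=\begin{pmatrix}3&0\\4&2\end{pmatrix}.
\]
There are $\beta_0,\delta>0$ such that the conclusions of Theorem~\ref{thm:main} hold if $\beta\ge\beta_0$, $q_0\le\delta p_0$, $p_2\le\delta q_2$, and $\omega$ is sufficiently small depending on $\beta$.
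\end{corollary}

\begin{proof}
For C in $A_0$, we have $\Gamma_j=4j-8$, so Proposition~\ref{prop:spread}(b) applies. For D in $A_1$, we have $\Gamma_j=7-2j\ge1$, so Proposition~\ref{prop:spread}(a) applies.
\end{proof}

\subsection{Comparison with the mean-field approximation}

Let $x$ be the fraction of cooperators. Let $c_1,c_2,c_3$ be the depleted fractions of the CC, CD, and DD edges. The mean-field system of Ref.~\cite[Section~3.2]{Betz} has the form
\begin{align}
\dot x&=(1-\omega)x(1-x)\tanh(\beta\Delta/2),\qquad \Delta=x(\bar R-\bar T)+(1-x)(\bar S-\bar P),\label{eq:MFx}\\
\dot c_j&=2\omega\bigl[q_{j-1}-(p_{j-1}+q_{j-1})c_j\bigr]+\sum_i\mu_{ji}(c_i-c_j),\label{eq:MFc}
\end{align}
with state-dependent coefficients $\mu_{ji}\ge0$. Here $\bar R=c_1R_0+(1-c_1)R_1$. The averages $\bar S$ and $\bar T$ are formed in the same way with $c_2$, and $\bar P$ with $c_3$.

\begin{corollary}\label{cor:MF}
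Let $d\ge2$ and $\beta>0$. For each of the following two behaviors, there are games and switching probabilities satisfying Eqs.~\eqref{eq:games} and \eqref{eq:pq} such that, for all sufficiently small $\omega$, the conclusions of Theorem~\ref{thm:main} hold and the mean-field system has that behavior.
\begin{enumerate}
\item[\textup{(i)}] Extinction: $x(t)\to0$ whenever $x(0)<1$.
\item[\textup{(ii)}] Bistability: $x(t)\to0$ if $x(0)$ is close to $0$, and $x(t)\to1$ if $x(0)$ is close to $1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $Z\ge2k$, take
\[
A_0=\begin{pmatrix}5&1\\T_0&0\end{pmatrix},\qquad A_1=\begin{pmatrix}3&-Z\\T_1&2\end{pmatrix},
\]
with $(T_0,T_1)=(0,Z)$ in case (i) and $(T_0,T_1)=(-Z,4)$ in case (ii). Then $\Gamma_j\ge k$ for C in $A_0$ and for D in $A_1$. By Proposition~\ref{prop:spread}(a), $\delta$ is independent of $Z$. Fix switching probabilities satisfying Eq.~\eqref{eq:pq} and the first two conditions in Eq.~\eqref{eq:hyp}.

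Choose $a>0$ so that all $q_j/(p_j+q_j)$ lie in $(a,1-a)$. Apply Eq.~\eqref{eq:MFc} to the largest and the smallest $c_j$. It shows that all $c_j$ enter $[a,1-a]$ within a time bounded independently of the initial state, and stay there. Now take $Z>5/a$. In case (i), we then have $\Delta\le5-Za<0$ for all $x$. In case (ii), we have $\Delta\le1-Za<0$ at $x=0$ and $\Delta\ge Za-1>0$ at $x=1$. Both claims follow from Eq.~\eqref{eq:MFx}. Finally, the third condition in Eq.~\eqref{eq:hyp} holds for small $\omega$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We prove that each strategy persists, treating the two separately. We divide a large region into parallel lanes. In many lanes, a survivor ends up facing a long stretch that its strategy has not recently visited. The edges there have recovered, so some survivor starts a front that crosses the stretch. This front enters many perpendicular lanes, and the argument repeats.

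\subsection{Scales and lanes}

Fix $X$. Call an edge \emph{favorable} if it carries the game in which $X$ is assumed to spread. An updated $YY$ edge becomes favorable with probability $p$ and ceases to be favorable with probability $q$, where $(p,q)=(p_0,q_0)$ for $X=\mathrm{D}$ and $(p,q)=(q_2,p_2)$ for $X=\mathrm{C}$. Thus $q\le\delta p$. A mark is \emph{effective} if it is below $\max\{p_0,q_2\}$. Other marks never change an edge. Each edge receives effective marks at rate at most $2\varepsilon_0$.

Write $Q_z=B_z^3$. Choose $\theta$, $\delta$, an integer $M$, and $\varepsilon_0$, in this order, so that
\begin{gather*}
|E_0|e^{-\theta}\le\eta/3,\qquad |E_0|\delta\theta\le\eta/3,\qquad \bigl(1-\varphi(|Q_0|)\bigr)^M\le\eta,\\
2\varepsilon_0|E_0|(M+t_0)\le\eta/3,\qquad \theta/(2\varepsilon_0)>M+t_0+1 .
\end{gather*}
Note that $\delta$ depends only on $d$ and $\ell$. In the theorem, we use the smaller of the values of $\delta$, and of $\varepsilon_0$, obtained for the two strategies.

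Set $\tau=\theta/(2\lambda p)$, so that $\tau>M+t_0+1$. We call $[n\tau,(n+1)\tau)$ \emph{slot} $n$. A slot is \emph{poor} at $z$ if some edge of $E_z$ receives no mark below $p$ in the slot, or a mark below $q$ in the slot, or an effective mark in the first unit of time of the slot. The choices above give
\begin{equation}\label{eq:poor}
\Prob(\text{slot $n$ is poor at $z$})\le\eta .
\end{equation}

All model parameters are now fixed. Let $w$ be a large integer, $L=w^2(w+2)$, and $H=4L$. Positive constants $c$ and $C$ may change from line to line, but do not depend on $w$ or on the initial configuration.

Group the cells into cubic \emph{blocks} of side $L$ cells, indexed by $b\in\Z^d$. Cut the union of the blocks $b-e_j$, $b$, and $b+e_j$ into disjoint boxes that are $3L$ cells long in direction $j$ and $w$ cells wide in every other direction. These are the \emph{lanes} of $(b,j)$. We call $(b,j,n)$ \emph{occupied} if at least $w$ of these lanes each contain an $X$ at some time in $[n\tau,(n+H)\tau)$.

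\begin{proposition}\label{prop:step}
Let $j'\ne j$ and $b'\in\{b-e_j,b,b+e_j\}$. For every initial configuration,
\[
\Prob\bigl((b,j,0)\text{ is occupied, but no }(b',j',n)\text{ with }1\le n\le H+1\text{ is}\bigr)\le Cw^{-8}.
\]
\end{proposition}

We prove this in Sections~\ref{sec:seeds}--\ref{sec:sweeps}. Cut the part of each lane of $(b,j)$ that lies in block $b'$ into $w$ \emph{sections}. Cut each section into $w+2$ \emph{slabs}, each $w$ cells long. Different slabs of a lane meet disjoint sets of lanes of $(b',j')$. Hence $(b',j',n)$ is occupied if $X$ appears in $w$ slabs of one lane during $[n\tau,(n+H)\tau)$.

We will use the following form of the strong Markov property. A \emph{window} is a set $W\times(\sigma,\sigma+t]$, where $\sigma$ is a stopping time and $W$ is a finite set of nodes known at time $\sigma$. It is absent if $\sigma=\infty$.

\begin{lemma}\label{lem:windows}
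Consider finitely many pairwise disjoint windows. Suppose that, at the start $\sigma_i$ of the $i$th window, we specify an event $\mathcal E_i$ concerning the rings in it, with conditional probability at most a constant $a_i$. The probability that all windows are present and all $\mathcal E_i$ occur is at most $\prod_i a_i$.
\end{lemma}

\begin{proof}
Let $(\mathcal F_t)$ be the filtration of the rings. Consider the process equal to $a_i$ before $\sigma_i$ and to $a_i+\Prob(\mathcal E_i\mid\mathcal F_t)-\Prob(\mathcal E_i\mid\mathcal F_{\sigma_i})$ afterwards. It is a bounded nonnegative martingale of finite variation, and it jumps only at rings in its own window. These martingales have no common jumps, so their product is a martingale. The product starts at $\prod_i a_i$ and ends at a value at least $1$ on the stated event.
\end{proof}

\subsection{Hidden seeds}\label{sec:seeds}

Fix a lane and a slot, which we take to be slot $0$. A node is \emph{visited} if it plays $X$ at some time in $[0,\tau]$. The lane is \emph{crowded} if each of its sections contains a visited node. A node $u$ of the lane is a \emph{seed} if it plays $X$ at time $\tau$ and, for some section and one of the two orientations of the lane,
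\begin{itemize}
\item $u$ lies behind that section or in its first layer of cells, and
\item no node of the lane strictly ahead of $u$, up to the far end of the section, is visited.
\end{itemize}
The lane \emph{fails} if it is not crowded and has no seed.

\begin{lemma}\label{lem:seed}
Suppose that the lane contains an $X$ at time $0$. There is an event $\mathcal I$ with $\Prob(\mathcal I)\le Cw^{-10}$ such that
\[
\Prob\bigl(\mathcal E\cap\{\text{the lane fails}\}\cap\mathcal I^c\bigr)\le(1-cw^{-1/2})\,\Prob(\mathcal E)
\]
for every event $\mathcal E$ determined by which nodes outside the lane are visited and by their strategies at time $\tau$.
\end{lemma}

\begin{proof}
We use a local modification argument, in the spirit of those used in percolation \cite{AG}. The modification creates a seed without changing the visited set or the final strategies outside the lane.

Cut $[0,\tau]$ into intervals of length $h=\tau/\lceil w^{1/(20d)}\rceil$, and set $g=20d(3d+10)$. Let $\mathcal I$ be the event that some ball of radius $5d+5g+6$ in the graph distance, centered in the lane, has more than $g$ rings in one of these intervals. Then
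\[
\Prob(\mathcal I)\le CL^dh^{-1}h^{g+1}\le Cw^{-10}.
\]

Suppose that the lane fails and $\mathcal I$ does not occur. Some section has no visited node, while the lane has one. Hence there are an orientation and a visited node $v$ behind that section such that no node of the lane strictly ahead of $v$, up to the far end of the section, is visited. Let $I$ be one of the intervals in which $v$ plays $X$ at some time. Among $g+1$ disjoint shells around $v$, one has no ring during $I$. Thus, for some $a$ with $5d+1\le a\le 5d+5g+1$, there is no ring during $I$ at a distance in $(a,a+5]$ from $v$. Let $W$ be the ball of radius $a$ around $v$.

Fix $v$, the orientation, $I$, and $a$. Let $\mathcal A$ be the event that $\mathcal E$ occurs, the lane fails, these data have the properties just listed, and $W\times I$ contains at most $g$ rings. Fix a path $v=v_0,v_1,\dots,v_r=u$ in the lane as follows. It takes one step forward, then at most $4(d-1)$ steps sideways to reach distance at least $5$ from the outside of the lane in the transverse directions, and then four steps forward. We have $r\le5d$. On $\mathcal A$, the nodes $v_1,\dots,v_r$ are unvisited, and $u$ is at distance at least $5$ from every visited node.

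\emph{Deletion.} Delete all strategy rings of the slot at $u$ and at its neighbors. On $\mathcal A$, these rings had no effect, so the deletion preserves $\mathcal A$. If $\mathcal A'$ is the part of $\mathcal A$ on which there are no such rings, it follows that $\Prob(\mathcal A)\le e^{(k+1)\tau}\Prob(\mathcal A')$.

\emph{Insertion.} A ring reads and changes only nodes and edges within distance $2$. Because the shell is empty, the rings in $W\times I$ commute with all other rings during $I$. Given the other rings, the visited set and the final configuration therefore depend on the rings in $W\times I$ only through their \emph{word}, i.e., the ordered list of their locations and labels. Split $\mathcal A'$ into at most $g+1$ parts according to the first position in the word at which $v$ plays $X$. At that position, insert the following $2r-1$ forced copies:
\begin{enumerate}
\item $v_i$ copies $v_{i-1}$, for $i=1,\dots,r$;
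\item $v_{r-1}$ copies one of its sideways neighbors, which plays $Y$;
\item $v_i$ copies $v_{i+1}$, for $i=r-2,\dots,1$.
\end{enumerate}
Their only net effect is that $u$ plays $X$. The node $u$ keeps this strategy until time $\tau$, and no later ring copies it. The edges at $u$ may now evolve differently. However, no later strategy ring between opposite strategies involves a payoff that depends on $u$ or on these edges.

The modified outcome thus has the same final strategies except at $u$, and its visited set has gained only $v_1,\dots,v_r$. In particular, $\mathcal E$ still occurs and $u$ is a seed. It is the only seed, because any other seed would have been a seed before the modification.

A word of length $i$ has density proportional to $h^i/i!$ with respect to the product of the intensity measures of its letters. Hence the insertion maps each part of $\mathcal A'$ onto an event whose probability is at least $(h\rho/k)^{2r-1}(g+2r)^{-2r}$ times that of the part. For a given $u$, there are at most $C/h$ choices of $v$, the orientation, $I$, $a$, and the position. The events that $u$ is the only seed are disjoint for different $u$. Summing and using $h^{-10d}\le Cw^{1/2}$, we obtain
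\[
\Prob\bigl(\mathcal E\cap\{\text{the lane fails}\}\cap\mathcal I^c\bigr)\le Cw^{1/2}\,\Prob\bigl(\mathcal E\cap\{\text{the lane has a seed}\}\bigr).
\]
The two events are disjoint subsets of $\mathcal E$, which proves the lemma.
\end{proof}

\subsection{Launches}

Each lane of $(b,j)$ makes at most one \emph{attempt}. It does so in the first slot $n\in\{1,\dots,H\}$ at whose start it contains an $X$. We order the attempts by slot and then by a fixed order of the lanes. If a lane is crowded in its attempt, then $(b',j',n)$ is occupied, as required.

Suppose that the attempt produces a seed. Choose a seed $u$, with its orientation and section, by a fixed rule, and put $n_0=n+1$. Choose a \emph{root} cell $z_0$ four layers ahead of the cell of $u$, such that $u\in B_{z_0}^4$ and $Q_{z_0}$ lies in the lane. The attempt is a \emph{launch} if the part of $B_{z_0}^4$ in the lane is flooded from $u$ during $(n_0\tau,n_0\tau+1]$. The root is then full at time $t_*=n_0\tau+1$.

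\begin{lemma}\label{lem:launch}
Outside an event of probability at most $Cw^{-8}$, if $(b,j,0)$ is occupied, then some lane is crowded in its attempt or there are at least $c\sqrt w$ launches.
\end{lemma}

\begin{proof}
Consider the first $w$ lanes in which $X$ appears. In each, choose an $X$ node at the time of first appearance. With probability $e^{-\tau}$, this node has no strategy ring during the next $\tau$ units of time, and the lane then makes an attempt. By Lemma~\ref{lem:windows}, the probability that $(b,j,0)$ is occupied and at most $i$ attempts are made is at most $\binom wi(1-e^{-\tau})^{w-i}$. This is exponentially small in $w$ for $i=\lfloor cw\rfloor$ with $c$ small.

For each attempt, condition on the history up to the start of its slot and on which earlier attempts in that slot failed. By Markov's inequality, outside an event of probability at most $Cw^{-8}$, the conditional probability of $\mathcal I$ is at most $w^{-1}$ for each of the first $w$ attempts. When this holds, Lemma~\ref{lem:seed} shows that the attempt avoids failure with conditional probability at least $cw^{-1/2}$. By the Chernoff bound, at least $c\sqrt w$ attempts avoid failure, up to a further probability $e^{-c\sqrt w}$.

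Finally, the floods use disjoint windows. Each has conditional probability at least $\varphi(|B_0^4|)$, given the history up to its start and the outcomes of the earlier floods. Another Chernoff bound completes the proof.
\end{proof}

\subsection{Contours}

A front can be obstructed by edges that $X$ itself has spoiled. Such an obstacle shows that $X$ was there earlier, so the front can be continued from that earlier visit. We then lose control of the direction of time at each step. The next lemma allows for this. Its proof adapts the cycle form of Toom's Peierls argument \cite{Toom}, developed by Swart, Szab\'o, and Toninelli \cite{SST}, to a strip.

Let $J$ be an interval of integers. Consider the strip of points $(a,y,n)\in\Z^3$ with $0\le a\le a_*$ and $y\in J$. A \emph{walk} has steps in $\{\pm1\}\times\{\pm1\}\times\{-1,0,1\}$.

\begin{lemma}\label{lem:contour}
Suppose that some points are called active, including a root $(0,y_0,n_0)$ with $y_0\in J$. Suppose that every active point $(a,y,n)$ of the strip with $a<a_*$ is either called broken or has two active successors $(a+1,y\pm1,n_\pm)$ with $|n_\pm-n|\le1$. Suppose also that no chain of successors within the strip leads from the root to $a=a_*$. Then, for some $s\ge1$, a walk of at most $8s$ steps passes through $s$ distinct broken points of the strip. Either this walk starts at the root, or $s\ge(|J|-1)/2$. All its points are reachable from the root by successors.
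\end{lemma}

\begin{proof}
Follow both successors repeatedly from the root, stopping at broken points and at points with $y\notin J$. This gives a finite binary tree, whose vertices may occupy the same point. Traverse the tree depth first, taking the successor with larger $y$ first, and flag each visit to a leaf. We obtain a closed walk with the following property. All steps before the first flag and after the last flag increase $y$, and exactly two steps between consecutive flags decrease $y$.

If two flags occupy the same point, erase the walk between them and merge them. The property is preserved, so we may assume that the flagged points are distinct.

Consider the part of the walk that begins at the last flag above $J$, or at the start if there is none. End it at the next flag below $J$, or at the end of the walk if there is none. Its $s$ interior flags are broken points. It has at most $2(s+1)$ steps that decrease $y$, and its net change in $y$ is at most zero. Its length is therefore at most $4(s+1)$.

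The first flag of the closed walk has $y\ge y_0$, and the last has $y\le y_0$. Hence $s\ge1$ if our part includes the start or the end of the closed walk. We can then orient it to start at the root. Otherwise, $y$ falls by $|J|+1$ along it, so $s\ge(|J|-1)/2$. We take $|J|\ge2$, as in both applications below, so that $s\ge1$ in this case too.
\end{proof}

For a given starting point, the number of sets of $s$ points lying on a walk of at most $8s$ steps is at most
\begin{equation}\label{eq:count}
\sum_{i\le8s}12^i\,2^{i+1}\le2^{39s}.
\end{equation}

\subsection{Fronts in the recovered environment}\label{sec:sweeps}

Consider a launch. Let $e$ be the forward unit vector of its lane, and fix a perpendicular coordinate vector $e'$. The \emph{strip} of the launch consists of the cells $z=z_0+ae+ye'$. Here $y$ takes the $w-6$ values for which $Q_z$ lies in the lane, and $a$ runs from $0$ to the last layer of the $(w+1)$th slab of the section. By the definition of a seed,
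\begin{equation}\label{eq:free}
\text{$Q_z$ contains no $X$ during slot $n_0-1$, for every cell $z$ of the strip.}
\end{equation}

Call $(z,n)$ \emph{active} if $B_z$ is full at some time $t\ge t_*$ in slot $n$. An active point is \emph{broken} if there is a cell $z'$ with $\|z'-z\|_\infty=1$ such that none of $(z',n-1)$, $(z',n)$, and $(z',n+1)$ is active. We are in the setting of Lemma~\ref{lem:contour}.

The launch \emph{succeeds} if a chain of successors crosses its strip. The chain has at most $3L$ steps and passes through $w$ slabs. Therefore $(b',j',n_0)$ is then occupied, and $n_0\le H+1$. Proposition~\ref{prop:step} now follows from Lemma~\ref{lem:launch} and the next lemma.

\begin{lemma}\label{lem:sweep}
For large $w$ and every $r\ge1$, the probability that there are at least $r$ launches and none of the first $r$ succeeds is at most $2^{-r}$.
\end{lemma}

\begin{proof}
\emph{Faults.} Fix a launch, a cell $z$ of its strip, and $n\ge n_0$. Let $\sigma$ be the first time $t\ge t_*$ in slot $n$ at which $B_z$ is full, or $(n+1)\tau$ if there is none. Call a time \emph{eligible} if $Q_z$ contains an $X$ at that time or if it is at least $(n+1)\tau$. Let $s_1$ be the first eligible time at or after $\max\{(n-1)\tau,t_*\}$. Let $s_{i+1}$ be the first eligible time at or after $s_i+1$.

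For $i\le M$, \emph{trial} $i$ asks for a flood of $Q_z$ during $(s_i,s_i+1]$. The flood starts from an $X$ node if there is one, and from a fixed node otherwise. We define five \emph{faults} at $(z,n)$:
\begin{enumerate}
\item[(F1)] slot $n-1$ is poor at $z$;
\item[(F2)] slot $n$ is poor at $z$;
\item[(F3)] the event $G$, shifted to cell $z$ and time $\sigma$, does not occur;
\item[(F4)] all $M$ trials fail;
\item[(F5)] an edge of $E_z$ receives an effective mark during a trial or during $(\sigma,\sigma+t_0]$.
\end{enumerate}
All the windows involved lie in $Q_z\times[(n-1)\tau,(n+2)\tau)$.

We claim that an active point without faults is not broken. Suppose first that an edge of $E_z$ receives an effective mark at a time $t\in[(n-1)\tau,\sigma]$ at which $Q_z$ contains an $X$. By Eq.~\eqref{eq:free}, $t$ is not in slot $n_0-1$. Since (F1) and (F2) do not occur, $t$ is not in $[n_0\tau,t_*]$. Since (F5) does not occur, $t$ is not in any of the trials. (Almost surely, no environment ring occurs at a time $s_i$.) As $t$ is eligible, it follows that $t>s_M+1$. All $M$ trials therefore began with an $X$ in $Q_z$, and one of them filled $Q_z$ with $X$ before time $t$. Every neighboring cell is thus active in slot $n-1$ or $n$.

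Otherwise, every effective mark on $E_z$ during $[(n-1)\tau,\sigma]$ acts on a $YY$ edge. Each edge of $E_z$ received a mark below $p$ in slot $n-1$ and no mark below $q$ in slots $n-1$ and $n$. Hence all these edges are favorable at time $\sigma$. Since (F5) does not occur, they stay favorable until $\sigma+t_0$. Since $G$ occurs, every neighboring cell is active in slot $n$ or $n+1$. This proves the claim.

\emph{Joint probabilities.} Prescribe $S$ distinct points, each given by the index of a launch and its coordinates $(a,y,n-n_0)$ relative to that launch. We show that
\begin{equation}\label{eq:joint}
\Prob(\text{all $S$ points exist in their strips and are broken})\le\bigl(5\eta^{1/5}\bigr)^{S/147}.
\end{equation}
Keep $S'\ge S/147$ points whose relative coordinates agree modulo $(7,7,3)$. Their sets $Q_z\times[(n-1)\tau,(n+2)\tau)$ are disjoint, because different launches use different lanes. There are $5^{S'}$ ways to assign a fault to each point, and in each assignment some type is used at least $S'/5$ times. It is therefore enough to show that $i$ prescribed points among these all have a fault of one prescribed type with probability at most $\eta^i$.

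For (F3), (F4), and (F5), this follows from Lemma~\ref{lem:windows} and the choice of $M$ and $\varepsilon_0$. Indeed, the launch and its index are known at time $t_*$, and no window starts earlier. For (F5), we first sum over which of the $M+1$ windows contains the mark.

For (F1) and (F2), more care is needed, because a launch is not known at the start of slot $n_0-1$. Condition on all strategy rings and reveal the environment rings slot by slot. The cells at which slot $n$ is required to be poor are of two kinds. Those belonging to launches with $n_0\le n$ are known at the start of the slot. Those belonging to launches with $n_0=n+1$ form a random set $\mathcal S$, determined by the evolution of the strategies up to the end of the slot. The two kinds lie in different lanes.

Fix a possible value $\mathcal S_0$ of $\mathcal S$. Consider the environment rings in slot $n$ at the endpoints of the edges of $E_z$, $z\in\mathcal S_0$. They affect only the payoffs of nodes within distance $2$ of $B_z^2$. On $\{\mathcal S=\mathcal S_0\}$, these nodes and their neighbors play $Y$ throughout the slot, by Eq.~\eqref{eq:free}. Changing these rings therefore changes no strategy during the slot. Hence the event $\{\mathcal S=\mathcal S_0\}$ does not depend on these rings. Neither does poorness at the cells of the first kind.

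By Eq.~\eqref{eq:poor}, the product of $\eta^{-1}\mathbf 1\{\text{slot $n$ is poor at $z$}\}$ over the cells of both kinds has conditional expectation at most $1$. Multiplying over the slots gives the bound $\eta^i$. This proves Eq.~\eqref{eq:joint}.

\emph{Summation.} By Lemma~\ref{lem:contour}, an unsuccessful launch has a set of $s\ge1$ broken points on a walk of at most $8s$ steps. If the walk does not start at the root, then $s\ge w/3$, and there are at most $(10L)^3\le2^s$ possible starting points relative to the root. By Eq.~\eqref{eq:count}, there are at most $2^{41s}$ possible sets in relative coordinates. Equations~\eqref{eq:joint} and \eqref{eq:eta} now bound the probability in the lemma by
\[
\Bigl[\sum_{s\ge1}2^{41s}\bigl(5\eta^{1/5}\bigr)^{s/147}\Bigr]^r=\Bigl[\sum_{s\ge1}3^{-s}\Bigr]^r=2^{-r}.\qedhere
\]
\end{proof}

\subsection{Comparison with oriented percolation}

The remaining step is a block construction \cite{Durrett95}. Set $H'=d(H+1)$ and $t_1=2H'\tau$. Let $\mathcal O(b,i)$ be the event that $(b,1,n)$ is occupied for some $n\in[2iH',(2i+1)H']$. It is determined by the process during $[it_1,(i+1)t_1]$.

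Apply Proposition~\ref{prop:step} successively in the directions $1,\dots,d$, returning to direction $1$. Such a round can move $b$ by any prescribed vector in $\{-1,0,1\}^d$, and it increases $n$ by at least $1$ and at most $H'$. Use one round to move from $b$ to $b'$, and then use rounds with zero displacement until $n\ge2H'$. The Markov property and a union bound over $n\le3H'$ give
\begin{equation}\label{eq:level}
\Prob\bigl(\mathcal O(b,0)\setminus\mathcal O(b',1)\bigr)\le Cw^{-5}\qquad\text{if }\|b'-b\|_\infty\le1 .
\end{equation}

Influence travels only along chains of rings at increasing times and bounded successive distances. By counting chains, the probability that such a chain starts at a given node and covers distance $r$ within time $t$ is at most $Ce^{Ct-cr}$. Since $t_1\le CL$, there is a constant $r_0$, independent of $w$, with the following property. Removing all rings more than $r_0$ blocks from $b$ changes whether $\mathcal O(b,0)$ occurs with a probability that tends to zero as $w\to\infty$. Let $\zeta=\zeta(w)\to0$ bound both this probability and that in Eq.~\eqref{eq:level}, uniformly in the initial configuration.

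Call a configuration \emph{good} at $b$ if the truncated process started from it satisfies $\mathcal O(b,0)$ with probability at least $1-\sqrt\zeta$. Goodness depends only on the configuration within $r_0+1$ blocks of $b$, and it implies that this region contains an $X$. A configuration in which $X$ fills block $b$ is good at $b$.

Start from a configuration that is good at $b$, and let $\|b'-b\|_\infty\le1$. If the configuration at time $t_1$ is not good at $b'$, then $\mathcal O(b',1)$ fails with conditional probability at least $\sqrt\zeta-\zeta$. By Eq.~\eqref{eq:level},
\[
\Prob(\text{not good at $b'$ at time $t_1$})\le\sqrt\zeta+\zeta+\frac{\zeta}{\sqrt\zeta-\zeta}\longrightarrow0 .
\]
Now truncate again at a larger radius, still independent of $w$, and require that no chain of rings crosses the additional margin. We obtain an event of probability $1-o(1)$ that guarantees goodness at all $3^d$ blocks $b'$ at time $t_1$. It depends only on the rings within a bounded number of blocks of $b$.

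A field of events with a fixed range of dependence and probabilities tending to $1$ dominates independent events whose probabilities tend to $1$ \cite{LSS}. We apply this result conditionally at each multiple of $t_1$. It follows that the set of good blocks dominates the following percolation process. At each step, every site of the current set is open independently with a probability that is as close to $1$ as we wish. Every open site places its $3^d$ neighbors, including itself, in the next set. We fix $w$ large.

\emph{Proof of (a).} There are infinitely many $X$ nodes initially. Independent floods therefore fill infinitely many blocks at time $1$, almost surely. We use the complete convergence theorem for oriented percolation \cite{DS,BG}: when the density of open sites is close to $1$, the process started from any infinite set converges in law to its upper invariant measure, which gives no mass to the empty set. Hence, at all sufficiently late times $1+it_1$, there is an $X$ in $[-r/2,r/2]^d$ with a probability that tends to $1$ as $r\to\infty$. By the bound on chains of rings, the ancestral line of this $X$ stayed in $[-r,r]^d$ during the preceding $t_1$ units of time, again with a probability that tends to $1$. Applying this to both strategies proves the first assertion, with a bound independent of the initial configuration.

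If both strategies are present in a box, the box contains a CD edge. At most one forced copy turns a given edge adjacent to a CD edge into a CD edge. Hence any prescribed edge of the box is CD one unit of time later with a probability bounded below in terms of $r$. This proves the second assertion.

\emph{Proof of (b).} Start from a translation-invariant product measure containing both strategies. The process is Feller on a compact space, so any weak limit point of its time-averaged laws is stationary and translation invariant. By (a) and Fatou's lemma, both strategies are present almost surely under this limit.

\emph{Proof of (c).} The comparison uses only events in bounded regions, so it also holds on large tori. Starting from a CD edge, floods on its two sides fill one block with C and another with D, with a probability bounded below independently of $N$. For each strategy, consider a path of at least $cN$ distinct blocks through its filled block. Apply Lemma~\ref{lem:contour} to the percolation process on this path. Here $a$ is the step number, $y$ is the position on the path, $n=0$, and the broken points are the closed sites. If sites are closed with a small probability $\alpha$, then Eq.~\eqref{eq:count} bounds the probability of extinction within $a_*$ steps by
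\[
\sum_{s\ge1}(2^{39}\alpha)^s+Ca_*N\sum_{s\ge cN}(2^{39}\alpha)^s .
\]
This is at most $1/4$ for $a_*=\lfloor e^{cN}\rfloor$ with $c$ small. Both strategies then survive that long with probability at least $1/2$, which gives the lower bound.

For the upper bound, the number of cooperators changes at rate at least $1/k$ before fixation. Each change is an increase with conditional probability at least $\rho$. The expected fixation time is therefore at most $kN\rho^{-N}$. \qed

\section{Discussion}

We have shown that slow, strong feedback on edges makes two strategies coexist on lattices of dimension at least two, provided that each spreads in the game that favors it. This gives a rigorous counterpart of the persistence observed on the square lattice in Ref.~\cite{Betz}. In a well-mixed population, a long environmental delay exposes the disfavored strategy to a long decline. On a lattice, a longer delay makes survivors rarer, but each survivor can recolonize an arbitrarily long stretch of recovered territory. For this reason, no delay is too long for coexistence on the infinite lattice.

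Corollary~\ref{cor:MF} identifies a specific way in which the mean-field approximation misleads. That approximation charges every player for the average effect of unfavorable edges, so rare edges with severe payoffs can decide the outcome. On the lattice, these edges are isolated obstacles, and a front goes around them however severe they are.

Our result has several limitations. The constants $\delta$ and $\varepsilon_0$ are far from optimal, and we do not cover the particular switching probabilities simulated in Ref.~\cite{Betz}. We also do not prove that the fraction of cooperators converges, or that the coexisting stationary distribution is unique. Finally, the proof uses the geometry of the lattice. It would be interesting to extend it to random regular graphs, and to find the exact feedback strength at which coexistence begins.

\appendix

\section{Proof of Proposition~\ref{prop:spread}}\label{app}

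\subsection{Part (a)}

This is a finite-size form of the growth of the biased voter model \cite{BGr}. Put $\alpha=1/(1+e^{-\gamma/k})>1/2$. Take $\ell$ odd, and let $o$ be the center of $B_0$. Within $B_0^2$, a node plays $X$ after any of its rings that points to an $X$ node and has $U<\alpha$. An $X$ node keeps its strategy at any ring with $U\ge1-\alpha$.

For $u\in B_0^1$, trace a path backward in time from $(u,t_0)$. At a strategy ring of the current node, move to the indicated neighbor if $U<1-\alpha$, or if $U<\alpha$ and that neighbor is closer to $o$. Otherwise, stay. If the path remains within $\|\cdot\|_\infty$-distance $2\ell$ of $o$ and ends in $B_0$, then $u$ plays $X$ at time $t_0$.

Each coordinate of the displacement from $o$ starts with absolute value at most $3\ell/2$. Away from zero, it moves inward at rate $\alpha/k$ and outward at rate $(1-\alpha)/k$. Take $t_0=C\ell$ with $C$ large. Exponential bounds for biased random walks show that the path has the required properties except with probability $e^{-c\ell}$, for large $\ell$. Let $G$ be the event that it has them for all $u\in B_0^1$. Then $\Prob(G)\ge1-(3\ell)^de^{-c\ell}\ge1-\eta$ for large $\ell$. All constants depend only on $d$ and $\gamma$.

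\subsection{Part (b)}

We construct a set $K$ of $X$ nodes whose evolution is determined by the rings alone. Rescale time so that each node has rings pointing to each neighbor at rate $1$. Assume for now that all strategy rings in $B_0^2$ satisfy
\begin{equation}\label{eq:U}
1-f(\Gamma_3/4)<U<f(\Gamma_3/4).
\end{equation}
Suppose that $K\subset B_0^1$ consists of $X$ nodes, each with at least two neighbors in $K$. Call a node of $K$ a \emph{corner} if it has exactly two. The assumptions on $\Gamma_2$ and $\Gamma_3$ give two rules.
\begin{itemize}
\item A node of $K$ can switch to $Y$ only if it is a corner, and only at a ring that points outside $K$ and has $U<1/2$. Such rings have rate $1$ at each corner.
\item A node plays $X$ after a ring that points to a noncorner of $K$, or that points to a corner and has $U<1/2$.
\end{itemize}

\emph{Repairing a rectangle.} Let $\mathcal R$ be a rectangle with sides $n$ and $n$, or $n$ and $n+1$. Let $K$ be $\mathcal R$ with a Young diagram removed at each of its four corners, and suppose that the \emph{deficit} $|\mathcal R\setminus K|$ is at most $n-3$. Every row and column then retains an interval of at least three nodes. The corners of $K$ are exactly the nodes that can be added to one of the diagrams.

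We remove each corner from $K$ at the rings of the first rule. A node $v$ that can be removed from a diagram has two neighbors in $K$. Let $i\in\{0,1,2\}$ be the number of noncorners among them. The second rule supplies rings at rate $1+i/2\ge2^{i/2}$. We use a subset of these rings, selected by their values of $U$, to add $v$ to $K$ at rate exactly $2^{i/2}$. All nodes of $K$ continue to play $X$.

Let $\chi(K)$ be the number of corners. Adding $v$ changes $\chi$ by $i-1$. Hence this Markov chain is reversible with weights
\[
\pi(K)=2^{(|K|+\chi(K))/2}.
\]
We have $\chi(K)\le C\sqrt n$, and the standard bound on integer partitions gives at most $e^{C\sqrt n}$ states. For a reversible chain, the probability of hitting one set before another is at most the ratio of the effective conductances from the initial state to the two sets \cite[Chapter~2]{LP}. The effective conductance to the states of deficit $n-3$ is at most the total conductance at these states, which is at most $e^{C\sqrt n}2^{(|\mathcal R|-n)/2}$. Filling in the missing nodes one at a time shows that the effective conductance from $K$ to $\mathcal R$ is at least $2^{|K|/2}/n$. Thus, from deficit $s$,
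\begin{equation}\label{eq:repair}
\Prob(\text{the deficit reaches $n-3$ before $0$})\le e^{C\sqrt n}\,2^{-(n-s)/2}.
\end{equation}

\emph{Adding a layer.} When $K=\mathcal R$, we try to append $g=\lceil n^{2/3}\rceil$ consecutive nodes along the outside of a chosen side, beginning at one end. By the second rule, each successive node can be appended at rate $1/2$. Only the four corners of $\mathcal R$ and the two ends of the new segment can switch to $Y$. We abandon the try at the first strategy ring of one of these nodes, which comes at rate at most $24$. Each try therefore succeeds with probability at least $49^{-g}$.

After an abandoned try, we discard the segment and the node that rang. The deficit is then at most $1$, and we repair $\mathcal R$ and try again. After a successful try, $K$ has deficit at most $n+1-g$ in the rectangle enlarged by one layer, and we repair that rectangle. By Eq.~\eqref{eq:repair}, the probability that we fail to complete the layer is at most
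\[
e^{C\sqrt n}\bigl(49^g\,2^{-n/2}+2^{-g/2}\bigr)\le e^{-cn^{2/3}}
\]
for large $n$.

Adding layers on the four sides in cyclic order takes $B_0$ to $B_0^1$ in $4\ell$ stages. Choose $\ell$ so that this procedure fails with probability at most $\eta/3$. The procedure does not depend on $\beta$ and ends almost surely. Choose $t_0$ so that it has not ended by time $t_0$ with probability at most $\eta/3$. For all sufficiently large $\beta$, Eq.~\eqref{eq:U} fails somewhere in $B_0^2\times(0,t_0]$ with probability at most $\eta/3$. We take $G$ to be the event that none of these three failures occurs. \qed

\begin{thebibliography}{99}

\bibitem{Weitz} J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown, and W. C. Ratcliff. An oscillating tragedy of the commons in replicator dynamics with game-environment feedback. \emph{Proc. Natl. Acad. Sci. USA}, 113:E7518--E7525, 2016.

\bibitem{Tilman} A. R. Tilman, J. B. Plotkin, and E. Ak\c{c}ay. Evolutionary games with environmental feedbacks. \emph{Nat. Commun.}, 11:915, 2020.

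\bibitem{Lin} Y.-H. Lin and J. S. Weitz. Spatial interactions and oscillatory tragedies of the commons. \emph{Phys. Rev. Lett.}, 122:148102, 2019.

\bibitem{Szolnoki} A. Szolnoki and X. Chen. Environmental feedback drives cooperation in spatial social dilemmas. arXiv:1802.06745.

\bibitem{ChenZhangLi} Y. Chen, J.-Q. Zhang, and B.-Q. Li. Cooperation dynamics with environmental feedback: steady states and transitions. arXiv:2610.21575, 2026.

\bibitem{Betz} K. Betz, F. Fu, and N. Masuda. Evolutionary games on networks with negative edge-based environmental feedback. arXiv:2611.11029, 2026.

\bibitem{CDP} J. T. Cox, R. Durrett, and E. A. Perkins. Voter model perturbations and reaction diffusion equations. \emph{Ast\'erisque}, 349, 2013.

\bibitem{Durrett14} R. Durrett. Spatial evolutionary games with small selection coefficients. \emph{Electron. J. Probab.}, 19, 2014. arXiv:1406.5876.

\bibitem{Chen} Y.-T. Chen. The replicator equation in stochastic spatial evolutionary games. arXiv:2010.06025.

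\bibitem{Su} Q. Su, A. McAvoy, L. Wang, and M. A. Nowak. Evolutionary dynamics with game transitions. \emph{Proc. Natl. Acad. Sci. USA}, 116:25398--25404, 2019.

\bibitem{Lanchier} N. Lanchier. Evolutionary games on the lattice: payoffs affecting birth and death rates. \emph{Ann. Appl. Probab.}, 25:1108--1154, 2015.

\bibitem{Evilsizor} S. Evilsizor and N. Lanchier. Evolutionary games on the lattice: death-birth updating process. arXiv:1506.07233.

\bibitem{Foxall} E. Foxall and N. Lanchier. Evolutionary games on the lattice: death and birth of the fittest. arXiv:1605.04037.

\bibitem{DN} R. Durrett and C. Neuhauser. Epidemics with recovery in $D=2$. \emph{Ann. Appl. Probab.}, 1:189--206, 1991.

\bibitem{AG} M. Aizenman and G. Grimmett. Strict monotonicity for critical points in percolation and ferromagnetic models. \emph{J. Stat. Phys.}, 63:817--835, 1991.

\bibitem{Toom} A. L. Toom. Stable and attractive trajectories in multicomponent systems. In \emph{Multicomponent Random Systems}, pages 549--575. Dekker, 1980.

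\bibitem{SST} J. M. Swart, R. Szab\'o, and C. Toninelli. Peierls bounds from Toom contours. arXiv:2202.10999.

\bibitem{Durrett95} R. Durrett. Ten lectures on particle systems. In \emph{Lecture Notes in Mathematics} 1608, pages 97--201. Springer, 1995.

\bibitem{LSS} T. M. Liggett, R. H. Schonmann, and A. M. Stacey. Domination by product measures. \emph{Ann. Probab.}, 25:71--95, 1997.

\bibitem{DS} R. Durrett and R. H. Schonmann. Stochastic growth models. In \emph{Percolation Theory and Ergodic Theory of Infinite Particle Systems}, pages 85--119. Springer, 1987.

\bibitem{BG} C. Bezuidenhout and G. Grimmett. The critical contact process dies out. \emph{Ann. Probab.}, 18:1462--1482, 1990.

\bibitem{BGr} M. Bramson and D. Griffeath. On the Williams--Bjerknes tumour growth model I. \emph{Ann. Probab.}, 9:173--185, 1981.

\bibitem{LP} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

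\end{thebibliography}

\end{document}
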